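# Beyond estimate-and-project: the price of locality in pure-state overlap estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two laboratories each hold $N$ copies of an unknown pure state of dimension $d$. They estimate the squared overlap of the two states using local operations and finitely many rounds of classical communication (LOCC). With a joint measurement, the optimal worst-case mean square error would be $1/(2N)+O(N^{-3/2})$. We prove that, for large $N$ and all $2\le d\le N^2$, the LOCC optimum is
$$\frac1{2N}+\Theta\Big(N^{-4/3}+\frac d{N^2}\log\big(2+\tfrac Nd\big)\Big).$$
For fixed $d$ the correction is $(\frac34+o(1))N^{-4/3}$, and we also find its exact constant for Haar-random states. For $N\ll d\ll N^2$ the error is $(1+o(1))d/N^2$. For $N^{2/3}\le d\ll N$, the optimal order of the correction cannot be reached with a bounded number of rounds. Finally, for Haar-random states and a single message, the estimate-and-project strategy is exactly optimal in every dimension and for all numbers of copies.

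*Introduction.—* Comparing states prepared in different places is a basic step in the verification of quantum devices. Fanizza, Rosati, Skotiniotis, Calsamiglia and Giovannetti [1] found the optimal joint measurement of the overlap $c=|\langle\psi|\phi\rangle|^2$, extending earlier work on relative information [2,3]. They compared it with an estimate-and-project (EP) strategy, in which one party estimates its state and the other projects onto the estimate. For large, equal numbers of copies, EP loses a factor $3/2$ in mean square error (MSE). They left open whether it is the best one-way strategy. Strategies of this kind have since been tested experimentally [4].

For general LOCC, Anshu, Landau and Liu [5] proved that accuracy $\epsilon$ takes $\Theta(\max\{\epsilon^{-2},\sqrt d/\epsilon\})$ copies. Later work added limited quantum communication or restricted the local measurements [6]. The bound of [5] is attained without interaction, and for $d\lesssim N$ it has the same order as the joint optimum. It therefore does not say how much precision is lost by keeping the laboratories apart.

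Here we determine that loss for pure states and equal numbers of copies. Its order is found throughout $2\le d\le N^2$, with exact constants for fixed $d$ and for $N\ll d\ll N^2$. Two-step adaptive estimation [7] suggests that feedback should remove the factor $3/2$ in fixed dimension. We find that, in the worst case, LOCC matches the leading constant of the joint measurement exactly when $d=o(N)$. Complete proofs are in the supplemental material (SM).

*Figures of merit.—* Alice holds $|\psi\rangle^{\otimes N}$ and Bob holds $|\phi\rangle^{\otimes M}$. Except in the one-way result, $M=N$. They take finitely many alternating turns, each consisting of an arbitrary local instrument whose outcome is announced.

We write $v$ for the optimal MSE averaged over independent Haar-random states, and $v^*$ for the optimal worst-case MSE. For joint measurements,
$$v_{\rm op}=\frac{(d-1)(d+M+N)}{d(d+1)(d+M)(d+N)},\qquad v^*_{\rm op}=\frac1{2N}+O(N^{-3/2}).$$
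The first formula is from [1]. The second is attained by the unbiased estimator of [8] and is rederived in the SM.

*One-way strategies.—* Suppose that Bob sends one message and Alice produces the estimate. For all $d,M,N$, the optimal Haar-averaged error is
$$v_{\to}=\frac{d-1}{d^2(d+1)}\left[1-\frac{N}{N+d}\Big(\frac{M}{M+d}\Big)^2\right].\tag{1}$$
This equals the Bayesian error of EP computed in [1], and so settles the question above for the Haar prior.

*Two-way strategies in fixed dimension.—* Let each party estimate its state from a small fraction of its copies, and then measure the other's estimate on the rest. Identifying states with projectors,
$$c={\rm Tr}\,\psi\hat\phi+{\rm Tr}\,\hat\psi\phi-{\rm Tr}\,\hat\psi\hat\phi+{\rm Tr}\,(\hat\psi-\psi)(\hat\phi-\phi).\tag{2}$$
Only the last term is inaccessible, and it is of second order. This is the one-step correction familiar from the estimation of quadratic functionals [9]. Spending $n$ copies on the first step adds an error of order $n/N^2+1/n^2$, which is smallest for $n\sim N^{2/3}$.

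A refinement of this scheme is optimal to second order. For fixed $d\ge2$ and $N\to\infty$,
$$v^*_{\rm LOCC}=\frac1{2N}+\frac{3/4+o(1)}{N^{4/3}},\qquad v_{\rm LOCC}=v_{\rm op}+\frac{\kappa_d+o(1)}{N^{4/3}},\tag{3}$$
where $\kappa_d=3\cdot2^{-2/3}(d-1)\,{\rm B}(\frac53,d-\frac13)$ and ${\rm B}$ is the beta function. The lower bounds hold for all separable measurements. They come from a competition between three variances, similar to the one in planar spin squeezing [10].

*Growing dimension.—* For all sufficiently large $N$ and $2\le d\le N^2$,
$$v^*_{\rm LOCC}-\frac1{2N}=\Theta\Big(N^{-4/3}+\frac d{N^2}\log\big(2+\tfrac Nd\big)\Big),\tag{4}$$
with absolute implied constants. Moreover,
$$v^*_{\rm LOCC}=(1+o(1))\,d/N^2\qquad\text{for }N\ll d\ll N^2.\tag{5}$$

The logarithm arises because each party must measure before it knows the other's state well. Our protocol doubles the number of measured copies at each stage and loses $O(d/N^2)$ per stage. The converse follows an arbitrary protocol turn by turn, using a potential that is convex in each party's covariance matrix separately. Separately convex potentials are a known tool for classical interaction [11]. Here the cost of a turn comes from the uncertainty relation.

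*Round complexity.—* There are absolute constants $c_0,C_0>0$ such that, for large $N$ and $N^{0.65}\le d\le N/3$, every protocol with $\ell$ turns has worst-case MSE at least
$$\frac1{2N}+\frac d{N^2}\Big[c_0\,(N/d)^{1/(4\ell)}-C_0\Big].\tag{6}$$
For $N^{2/3}\le d\ll N$, attaining the order in Eq. (4) therefore takes $\Omega(\log(N/d)/\log\log(N/d))$ turns. Our protocol uses $O(\log(N/d))$.

*Conclusions.—* In fixed dimension, the factor $3/2$ of [1] is exactly the asymptotic price of a single message for Haar-random states. Feedback reduces the relative loss to order $N^{-1/3}$, and no separable measurement improves on that order. When $d=\delta N$ with $\delta$ small and fixed, the worst-case relative loss under LOCC is of order $\delta\log(1/\delta)$. We have not determined the exact constant in this proportional regime, nor whether separable measurements can avoid the logarithm.

---

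## SUPPLEMENTAL MATERIAL

Matrix norms are Hilbert–Schmidt norms. Estimates may always be clipped to $[0,1]$. The worst-case optimum is nondecreasing in $d$, since a smaller space embeds in a larger one.

### A. Posterior moments

This section expresses the posterior variance of $c$ as the variance of an observable.

Take the Haar prior and an outcome with product effect $E_A\otimes E_B$. Compress each factor to the symmetric subspace and normalize it, obtaining states $\rho_A,\rho_B$. Let $\gamma_A,\gamma_A^{(2)}$ be the one- and two-copy marginals of $\rho_A$, and similarly for Bob. The posterior is a product. Expanding $\int\psi^{\otimes n}d\psi$ in permutations gives its moments,
$$\mathbb E\,\psi=\frac{1+N\gamma_A}{N+d},\qquad \mathbb E\,\psi^{\otimes2}=\frac{\Pi\,[\,2+2N(\gamma_A\otimes1+1\otimes\gamma_A)+N(N-1)\gamma_A^{(2)}]}{(N+d)(N+d+1)},\tag{7}$$
where $\Pi$ is the symmetric projector on two copies.

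For the rest of this section, fix $d$ and let $M=N$. Let $G$ be the sum of the $N^2$ swaps between one of Alice's copies and one of Bob's, and put $\hat C=(G+2N+d)/(N+d)^2$. Brackets denote expectations in $\rho_A\otimes\rho_B$. By Eq. (7), the posterior mean of $c$ is $\bar c=\langle\hat C\rangle$.

Sorting pairs of swaps by their shared indices gives
$$\langle G^2\rangle=N^2(N-1)^2\,{\rm Tr}\,\gamma_A^{(2)}\gamma_B^{(2)}+2(N-1)\langle G\rangle+N^2.\tag{8}$$
Combining Eqs. (7) and (8),
$$\mathbb E\,c^2=\frac{\langle G^2\rangle+6N\langle G\rangle+O(N^2)}{(N+d)^2(N+d+1)^2}=\Big\langle \hat C^2+\frac2N\hat C(1-\hat C)\Big\rangle+O(N^{-2}).$$
Hence, uniformly in the outcome,
$${\rm Var}(c\,|\,\text{outcome})=\frac{2\bar c(1-\bar c)}N+\Big(1-\frac2N\Big){\rm Var}(\hat C)+O(N^{-2}).\tag{9}$$
The unnormalized moments are linear in the effect, and the discarded terms are bounded in operator norm. So Eq. (9) also holds for entangled effects.

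Equation (8) further shows that measuring $G/N^2$ on $\psi^{\otimes N}\otimes\phi^{\otimes N}$ gives mean $c$ and variance $2c(1-c)/N+(1-c)^2/N^2$, in any dimension. Thus $v^*_{\rm op}\le1/(2N)+N^{-2}$.

### B. The one-way optimum

**Theorem 1.** *For $d\ge2$ and $M,N\ge1$, the optimal Haar-averaged MSE with a single message from Bob to Alice is given by Eq. (1).*

*Proof.* Let $a=N/(N+d)$ and $b=M/(M+d)$. The prior variance of $c$ is $\sigma^2=(d-1)/(d^2(d+1))$. Put $h=\gamma_B-1/d$. By Eq. (7), the posterior mean of $c$ is $1/d+ab\,{\rm Tr}\,h\gamma_A$.

Condition on Bob's outcome, which fixes $h$. Alice's states $\rho_A$ then average to $\int\psi^{\otimes N}d\psi$. Applying Jensen's inequality to the observable $N^{-1}\sum_ih^{(i)}$,
$$\mathbb E({\rm Tr}\,h\gamma_A)^2\le\frac{{\rm Tr}\,h^2}{N}\Big[\frac{N-1}{d(d+1)}+\frac1d\Big]\le\frac{\sigma^2}a,$$
because ${\rm Tr}\,h^2\le1-1/d$. The Bayes risk is $\sigma^2$ minus the variance of the posterior mean, so it is at least $\sigma^2(1-ab^2)$.

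By [1], EP with its Bayesian estimator has error
$$\frac{(d-1)[(d+M)^2+(d+2M)N]}{d(d+1)(d+M)^2(d+N)},$$
which is the same number. ∎

### C. Fixed dimension

**Theorem 2.** *For fixed $d\ge2$ and $M=N\to\infty$, Eq. (3) holds, both for LOCC and for separable measurements.*

Define $k(c)=3[c(1-c)/2]^{2/3}$. Then $k(1/2)=3/4$, and $\kappa_d$ is the mean of $k(c)$ under the Haar density $(d-1)(1-c)^{d-2}$.

#### 1. Lower bound

Refine the measurement so that all effects are products. For Hermitian $h$, write $A(h)=\sum_ih^{(i)}$ on Alice's copies, and define $B(h)$ likewise. In an orthonormal Hermitian basis, $G=\sum_aA(h_a)\otimes B(h_a)$. Let $C_A,C_B$ be the symmetrized covariance matrices of these generators, and set
$$\alpha={\rm Var}\,A(N\gamma_B),\qquad\beta={\rm Var}\,B(N\gamma_A).$$

Expand $G$ about the local means. The two linear terms and the bilinear term are orthogonal in a product state. Commutators of generators have expectation $O(N)$, so
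$${\rm Var}\,G=\alpha+\beta+{\rm Tr}\,C_AC_B+O(N^2).$$

Regard $q=iN^2[\gamma_A,\gamma_B]$ as a real vector. Robertson's inequality gives $4\alpha\,{\rm Var}A(h)\ge({\rm Tr}\,hq)^2$ for all $h$, that is, $4\alpha C_A\ge qq^T$. Likewise $4\beta C_B\ge qq^T$. Therefore $16\alpha\beta\,{\rm Tr}\,C_AC_B\ge\|q\|^4$. The arithmetic–geometric mean inequality and Eq. (9) now give
$${\rm Var}(c\,|\,\text{outcome})\ge\frac{2\bar c(1-\bar c)}N+\frac{3}{N^{4/3}}\Big(\frac{\|[\gamma_A,\gamma_B]\|^4}{16}\Big)^{1/3}-O(N^{-2}).\tag{10}$$
Since $\|[\psi,\phi]\|^2=2c(1-c)$, the coefficient of $N^{-4/3}$ equals $k(c)$ when $\gamma_A=\psi$ and $\gamma_B=\phi$.

*Haar average.* Give each party $j=\lceil\sqrt N\rceil$ extra copies and measure them with the covariant POVM. This cannot increase the Bayes risk. Apply Eq. (10) with $N+j$ copies.

The extra outcomes estimate $\psi$ and $\phi$ consistently, and the posterior means do at least as well in $L^2$. By Eq. (7), $\gamma_A-\psi$ and $\gamma_B-\phi$ tend to zero in $L^2$, uniformly over measurements. So the second term averages to $(\kappa_d+o(1))N^{-4/3}$. By concavity, the first averages to at least
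$$\frac{2\,\mathbb E[c(1-c)]}{N+j}=v_{\rm op}-O(N^{-3/2}).$$

*Worst case.* Fix $\psi_0,\phi_0$ with overlap $1/2$, and use the prior with density proportional to $({\rm Tr}\,\psi\psi_0)^j({\rm Tr}\,\phi\phi_0)^j$. Each posterior is a Haar posterior for a product effect on $N+j$ copies, so Eq. (10) applies.

Under this prior $\mathbb E\|\psi-\psi_0\|^2=O(1/j)$, and similarly for $\phi$. Hence $\gamma_A\to\psi_0$ and $\gamma_B\to\phi_0$ in $L^2$, and $\mathbb E(\bar c-\frac12)^2=O(1/j)$. The risk is at least
$$\frac1{2N}-O(N^{-3/2})+\frac{3/4-o(1)}{N^{4/3}}.$$
Using Eq. (9) instead, with $d=2$, gives $v^*_{\rm op}\ge1/(2N)-O(N^{-3/2})$.

#### 2. A matching protocol

It suffices to achieve, uniformly in the states,
$${\rm MSE}\le 2c(1-c)/N+(k(c)+o(1))N^{-4/3}.\tag{11}$$
Fix a small $\delta>0$ and a large $K$. We describe Alice's actions, and Bob's are symmetric. Sample sizes are rounded to integers.

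*Stage 1.* Perform tomography on $\sqrt N$ copies and exchange the nearest pure states $\psi_1,\phi_1$. Their errors are $O(N^{-1/4})$ in every fixed $L^p$. Let $c_1$ be their overlap, and suppose first that $c_1\in[\delta,1-\delta]$.

The observable $h=i[\psi_1,\phi_1]/\sqrt{c_1(1-c_1)}$ has exactly two nonzero eigenvalues, $\pm1$. It is tangent to the manifold of pure states at both $\psi_1$ and $\phi_1$.

Let $\mathcal P$ be the pinching by $\{\phi_1,1-\phi_1\}$. A tangent vector at $\psi_1$ killed by $\mathcal P$ can only change the relative phase of the two blocks, so it is a multiple of $h$. Thus $\mathcal P$ is injective on the tangent vectors orthogonal to $h$. Let $\Lambda$ be the pseudoinverse of this restriction. By compactness, its norm is bounded in terms of $d$ and $\delta$.

*Stage 2.* On $n_2=KN^{2/3}$ copies, measure $\{\phi_1,1-\phi_1\}$ and then a fixed informationally complete POVM. This gives the frequency $p_2$ of $\phi_1$ and an unbiased linear estimate $X$ of $\mathcal P\psi$. On another
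$$n=\big[N^2/(4c_1(1-c_1))\big]^{1/3}$$
copies, measure $h$ and record the sample mean $\bar h$. Announce the Hermitian matrix
$$\hat\psi=\psi_1+\Lambda(X-\mathcal P\psi_1)+\bar h\,h/2.$$
Since $\psi-\psi_1$ is tangent up to second order,
$$e_A:=\hat\psi-\psi=x_Ah/2+y_A+O(\|\psi-\psi_1\|^2).$$
Given Stage 1, the remainder is deterministic and $x_A,y_A,x_B,y_B$ are independent and centered. Also ${\rm Tr}\,hy_A=0$, $\mathbb Ex_A^2\le1/n$ and $\mathbb E\|y_A\|^2=O_\delta(1/n_2)$.

*Stage 3.* Measure the observable $\hat\phi$ on the remaining $n_3$ copies, with sample mean $p_3$. Put $L=n_2+n_3$ and output
$$\hat c={\rm Tr}\,\hat\psi\hat\phi+\Big[\frac{n_2}L(p_2-{\rm Tr}\,\hat\psi\phi_1)+\frac{n_3}L(p_3-{\rm Tr}\,\hat\psi\hat\phi)\Big]+[\text{Bob's term}].$$

By Eq. (2), $\hat c-c$ consists of the weighted sampling errors of $p_2$ and $p_3$, the term $-{\rm Tr}\,e_Ae_B$, and $(n_2/L){\rm Tr}\,e_A(\hat\phi-\phi_1)$ with its counterpart for Bob. These last two terms are $o(N^{-2/3})$ in $L^2$. In the same sense,
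$${\rm Tr}\,e_Ae_B=x_Ax_B/2+{\rm Tr}\,y_Ay_B+o(N^{-2/3}).$$

The Stage 3 errors are centered given everything earlier, so they are orthogonal to all other terms. Those other terms are $O(N^{-2/3})$ in $L^2$. Among them, the Stage 2 errors, $x_Ax_B$ and ${\rm Tr}\,y_Ay_B$ are mutually orthogonal.

The mean single-copy variance is $c(1-c)+o(1)$ in Stage 2. In Stage 3 it is $c(1-c)+O(N^{-1/2})$, because ${\rm Var}_\psi(\phi+e_B)$ is quadratic in $e_B$, whose conditional bias is $O(\|\phi-\phi_1\|^2)$. Altogether,
$${\rm MSE}\le\frac{2c(1-c)}N+\mathbb E\Big[\frac{2c(1-c)n}{N^2}+\frac1{4n^2}\Big]+\frac{O_\delta(K^{-2})+o(1)}{N^{4/3}}.$$
At $c_1=c$ the bracket equals $k(c)N^{-4/3}$, and $c_1-c\to0$ in probability, uniformly in the states.

If $c_1\notin[\delta,1-\delta]$, replace Stage 2 by unbiased linear tomography on $n=\delta^{-1/3}N^{2/3}$ copies and set $n_2=0$. The same calculation bounds the excess on this event by $(O(\delta^{2/3})+o(1))N^{-4/3}$.

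Letting $N\to\infty$, then $K\to\infty$, then $\delta\to0$, and taking a diagonal sequence proves Eq. (11). ∎

### D. Protocols in growing dimension

This section and the next two establish the main result.

**Theorem 3.** *For $M=N$ and LOCC protocols with finitely many turns, Eqs. (4), (5) and (6) hold in the ranges stated with them.*

From here on, implied constants do not depend on $d$.

#### 1. Large dimension

In EP, Bob applies the covariant POVM and Alice records the frequency $\hat p$ of successful projections. Her success probability $p$ satisfies, by the integrals in Eq. (7),
$$\mathbb Ep=\frac{1+Nc}{N+d},\qquad{\rm Var}\,p\le\frac{1+2Nc}{(N+d)^2}.$$
So $((N+d)\hat p-1)/N$ is unbiased, with variance at most $(1+1/N)d/N^2+O(1/N)$. This proves the upper bound in Eq. (5), and the one in Eq. (4) for $d\ge N/20$.

#### 2. The doubling protocol

Let $d<N/20$. We may enlarge $d$ so that $d\ge N^{1/3}$, since this does not change the order in Eq. (4).

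Each party keeps a Poisson number of copies, of mean $N-N^{0.6}$. The supply is insufficient with superpolynomially small probability. Identifying symmetric tensors with photons in $d$ modes, the result is a phase-averaged coherent state. The change of mean costs $O(N^{-1.4})$. It therefore suffices to treat coherent states of amplitudes $\sqrt N\psi$ and $\sqrt N\phi$, where $\psi,\phi$ now denote arbitrary unit vectors.

View $\mathbb C^d$ as $\mathbb R^{2d}$. Beam splitters divide the light into independent portions. Heterodyning a portion of intensity $n$ returns $\psi$ plus Gaussian noise of covariance $\Sigma/n$, with $\Sigma=\frac12I$.

We also use an *$\epsilon$-unbalanced measurement along a unit vector $u$*. It splits the mode $u$ in proportions $1-\epsilon$ and $\epsilon$, homodynes conjugate quadratures, and heterodynes all other modes. Its $\Sigma$ has eigenvalue $1/(4(1-\epsilon))$ along $u$, eigenvalue $1/(4\epsilon)$ along $iu$, and $1/2$ elsewhere.

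Choose $J$ so that $n_0=N/(2^J+1)$ lies between $\max(N^{2/3},4d)$ and twice that number. Each party forms two pilot portions of intensity $n_0$, and portions $n_j=2^{j-1}n_0$ for $1\le j\le J$. Put $L=\sum_{j\ge1}n_j=N-2n_0$.

Heterodyne the first pilot. Let $z_0$ be the inner product of the two outcomes, projected onto the unit disc. With $z=\langle\psi|\phi\rangle$, Gaussian moment bounds give
$$\mathbb E|z-z_0|^4=O\big((1/n_0+d/n_0^2)^2\big)=O(N^{-4/3}).$$
Define the quadratic function
$$F(x,y)=2\,{\rm Re}\,(\bar z_0\langle x|y\rangle)-|z_0|^2(|x|^2+|y|^2-1).$$
At $\zeta=(\psi,\phi)$ it equals $c-|z-z_0|^2$. Its Hessian $H$ has bounded operator norm. Either party's component $g$ of $\nabla F(\zeta)$ satisfies
$$|g|^2=4|z_0|^2(1-|z_0|^2)+O(|z-z_0|)\le1+O(|z-z_0|).$$

Heterodyne the second pilot, with joint outcome $Y_0$. At stage $j$, each party computes its component $\hat g$ of $\nabla F(Y_{j-1})$. If $|\hat g|<1/2$, it heterodynes portion $j$. Otherwise it makes the $\epsilon_j$-unbalanced measurement along $\hat g/|\hat g|$, where
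$$\epsilon_j=N^{1/6}n_j^{-1/2}+d/n_j\in[N^{-1/3},\tfrac12].$$
The parties exchange the joint outcome $Y_j$, whose conditional covariance we write as $\Sigma_j/n_j$. They output
$$\hat c=F\Big(\sum_{j\ge1}\frac{n_j}LY_j\Big)-\sum_{j\ge1}\frac{n_j}{2L^2}{\rm Tr}\,H\Sigma_j .$$

*Error analysis.* Let $e_j=\sum_{1\le i\le j}(n_i/L)(Y_i-\zeta)$ and $f_j=\nabla F(\zeta+e_{j-1})$. Given $z_0$, the difference $\hat c-F(\zeta)$ is a sum of martingale increments. Each increment is a linear plus a centered quadratic function of a Gaussian vector, and these two parts are uncorrelated. Since ${\rm Tr}\,\Sigma_j^2=O(d+N^{2/3})$,
$${\rm MSE}\le\sum_j\frac{n_j}{L^2}\,\mathbb E f_j^T\Sigma_jf_j+O\big(d/N^2+N^{-4/3}\big).\tag{12}$$

Fix a stage and a party, and write $f$ and $\Sigma$ for that party's blocks. For either choice of measurement,
$$f^T\Sigma f\le(\tfrac14+\epsilon_j)\max(|f|^2,1)+|f-\hat g|^2+(f\cdot i\hat g)^2/\epsilon_j.\tag{13}$$

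Write $f=g+p$ and $\hat g=g+q$. Here $p$ and $q$ are components of $He_{j-1}$ and $H(Y_{j-1}-\zeta)$. Each $\Sigma_i$ has trace $O(d)$ and operator norm $O(1/\epsilon_i)$, and the $n_i$ grow geometrically. Minkowski's inequality therefore gives, for every bounded vector $u$ determined by $z_0$,
$$\mathbb E|p|^4=O\Big(\frac{d^2}{N^2}\Big),\quad\mathbb E|q|^4=O\Big(\frac{d^2}{n_j^2}\Big),\quad\mathbb E(p\cdot u)^2=O(N^{-2/3}),\quad\mathbb E(q\cdot u)^2=O\Big(\frac1{\epsilon_jn_j}\Big).$$
It follows that $\mathbb E\max(|f|^2,1)\le1+O(\epsilon_j)$ and $\mathbb E|f-\hat g|^2=O(\epsilon_j)$. Moreover $f\cdot i\hat g=(p-q)\cdot ig+p\cdot iq$, so the last term of Eq. (13) has mean
$$O\Big(\frac{N^{-2/3}}{\epsilon_j}+\frac1{\epsilon_j^2n_j}+\frac{d^2}{Nn_j\epsilon_j}\Big)=O\Big(N^{-1/3}+\frac dN\Big)=O(\epsilon_j).$$

Adding the two parties, $\mathbb Ef_j^T\Sigma_jf_j\le\frac12+O(\epsilon_j)$. Finally,
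$$\sum_jn_j\epsilon_j=O(N^{2/3}+dJ),\qquad J=O(\log(N/d)),\qquad \frac1L=\frac1N+O\Big(\frac{n_0}{N^2}\Big).$$
Substituting in Eq. (12) proves the upper bound in Eq. (4).

### E. A variance bound for interactive protocols

For the converse we purify each party's prior with a reference system. Given the transcript, the two references are in a product state. A turn leaves the waiting party's reference unchanged, and splits the other into conditional states with the same average.

Each reference will contain $m$ bosonic modes. Their $D=2m$ quadratures $r$ satisfy $[r_a,r_b]=2i\Omega_{ab}$, with $\Omega$ the standard symplectic matrix, so the vacuum has covariance $I$. By Williamson's theorem, every covariance matrix $C$ satisfies
$$\det C\ge1,\qquad C^{-1}\le\Omega C\Omega^T.\tag{14}$$

**Lemma.** *Let each reference consist of $m$ thermal modes of covariance $\nu I$ and an independent particle. The particle has position $t$, momentum $\pi$ of variance $P$, and finite moments of all orders. For real $\lambda,b$, set*
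$$H=r_A\cdot r_B+\lambda(|r_A|^2+|r_B|^2)+b(t_A-t_B).$$
*After any $\ell$-turn LOCC protocol on the local purifying systems,*
$$\mathbb E\,{\rm Var}(H\,|\,\text{transcript})\ge\frac{b^2}{2P}+\max\Big\{\frac{2D}3\log\nu,\ \frac D6(\nu^{1/\ell}-2)\Big\}.$$

*Proof.* Let $\mu_A,\mu_B$ and $C_A,C_B$ be the conditional means and covariances of the quadratures. Put $A=\Omega C_A\Omega^T$ and $B=C_B$. Primes denote values after a turn. All quantities below are integrable, by Eq. (14) and the moment assumptions.

*The cost of a turn.* In the final product state,
$${\rm Var}\,H={\rm Var}\,X_A+{\rm Var}\,X_B+T,\qquad T={\rm Tr}\,C_AC_B-D,$$
where $X_A=\mu_B\cdot r_A+\lambda|r_A|^2+bt_A$, and $X_B$ is defined likewise with $-b$.

Define a vector $w$ that starts at zero and changes only on Bob's turns, by
$$w'-w=C_A^{-1}\Omega^T(\mu_B'-\mu_B).$$
Put $Y=w\cdot r_A+b\pi_A/(2P)$. The relation ${\rm Var}X_A+{\rm Var}Y\ge\langle-i[X_A,Y]\rangle$ gives
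$${\rm Var}\,X_A\ge Z:=2(\mu_B+2\lambda\mu_A)^T\Omega w+\frac{b^2}{2P}-{\rm Var}\,Y.$$

Initially $Z=b^2/(4P)$. On Alice's turn its mean cannot decrease, because $\mu_A$ is a martingale and variance is concave in the state. On Bob's turn the increments of $\mu_B$ and $w$ are centered, and the first has covariance $B-\mathbb EB'$. The conditional mean increment of $Z$ is therefore
$${\rm Tr}\,A^{-1}(B-\mathbb EB')\ge0.$$
Call this the cost of Bob's turn. The same argument for $X_B$ assigns the cost ${\rm Tr}\,B^{-1}(A-\mathbb EA')$ to Alice's turn. Hence
$$\mathbb E\,{\rm Var}\,H\ge\frac{b^2}{2P}+\Gamma,\qquad\Gamma:=\mathbb E\Big[T+\sum\text{costs}\Big].$$

*The potential.* Let $e^{\delta_1},\dots,e^{\delta_D}$ be the eigenvalues of $B^{-1}A$, and let $h(x)=e^{|x|}-1-|x|$. Define
$$W(A,B)=\log\det A+\log\det B+\sum_ih(\delta_i).$$
This function is symmetric in $A$ and $B$, its three terms are nonnegative, and its initial value is $2D\log\nu$. It can also be written as
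$$W=2\log\det B+{\rm Tr}\,\vartheta(B^{-1/2}AB^{-1/2}),\qquad\vartheta(x)=\begin{cases}x-1,&x\ge1,\\ x^{-1}-1+2\log x,&x\le1.\end{cases}$$
The function $\vartheta$ is convex and satisfies $\vartheta'\le1$. Thus $W$ is convex in $A$, and $W-{\rm Tr}\,B^{-1}A$ is nonincreasing in $A$. On Alice's turn $\mathbb EA'\le A$, so
$$\mathbb EW(A',B)\ge W(\mathbb EA',B)\ge W(A,B)-{\rm Tr}\,B^{-1}(A-\mathbb EA').$$
By symmetry, no turn lowers the mean of $W$ by more than its cost.

At the end of the protocol, Eq. (14) gives $T\ge{\rm Tr}\,A^{-1}B-D$ and $T\ge{\rm Tr}\,B^{-1}A-D$. Since $h(x)\le e^x+e^{-x}-2$, we get $\sum_ih(\delta_i)\le2T$. The inequality $\log x\le x-1$ gives $\log\det(C_AC_B)\le T$. So the final value of $W$ is at most $3T$, and consequently
$$\mathbb EW\le3\Gamma\quad\text{at every time}.\tag{15}$$
At time zero this reads $\Gamma\ge\frac23D\log\nu$.

*Counting turns.* Put $\chi=\log(2+6\Gamma/D)$. By Eq. (15), Jensen's inequality and $h(x)\ge e^{|x|}/2-1$, at every time
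$$\mathbb E\,|\log\det A-\log\det B|\le D\chi.$$
Let $x_j$ be the log-determinant of the mover's covariance after turn $j$, with $x_0=D\log\nu$. Turns alternate, so $\mathbb E|x_j-x_{j-1}|\le D\chi$. At the end, the arithmetic–geometric mean inequality gives
$$\mathbb Ex_{\ell-1}\le\mathbb E(x_{\ell-1}+x_\ell)\le D\log(1+\mathbb ET/D)\le D\chi.$$
Summing, $\log\nu\le\ell\chi$, which is the second bound. ∎

### F. Lower bounds in growing dimension

Counting photons in a coherent state of amplitude $\xi$ leaves a Poisson number of copies of $\xi/|\xi|$. A party can then discard all but $N$ of them. This happens within its first turn. Lower bounds for coherent states therefore transfer to our problem, up to the probability of finding fewer than $N$ photons.

#### 1. The logarithmic term

Let $N^{0.65}\le d\le N/3$, and set
$$m=d-2,\quad n=(N/d)^{1/4},\quad N'=N+N^{0.6},\quad S=N'-mn,\quad\beta=S/N',\quad s=\beta/\sqrt2.$$
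Then $n\ge1$ and $\frac12\le\beta\le1$. Give the parties coherent states of amplitudes
$$\sqrt S\,(\cos t_A,\sin t_A)\oplus\xi,\qquad\sqrt S\,\big(\cos(\tfrac\pi4+t_B),\sin(\tfrac\pi4+t_B)\big)\oplus\eta.$$
All variables are independent centered Gaussians. The real variables $t_A,t_B$ have variance $1/d$, and the entries of $\xi,\eta\in\mathbb C^m$ are circular with variance $n$.

Each photon count has mean $N'$. It is a Poisson variable plus $m$ independent geometric variables whose second moments sum to $O(n^2d)=O(N)$. The lower-tail Chernoff bound shows that it is below $N$ with probability $e^{-\Omega(N^{0.2})}$.

*Linearization.* Put $u=\langle\xi|\eta\rangle$, $p=|\xi|^2-mn$ and $q=|\eta|^2-mn$. The overlap is
$$c=\frac{|S\cos(\pi/4+t_B-t_A)+u|^2}{(N'+p)(N'+q)}.$$
Write $N'c=N's^2+F+\mathcal R$, where
$$F=2s^2N'(t_A-t_B)+2s\,{\rm Re}\,u-s^2(p+q).$$
With $\tau=|t_A-t_B|$ and $U=|u|+|p|+|q|$, we have
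$$|\mathcal R|=O(N\tau^3+\tau U+U^2/N).$$
For $U\le N'/4$ this is Taylor's theorem, and there is no $\tau^2$ term because $\cos^2$ has an inflection at $\pi/4$. For larger $U$ it follows from $0\le c\le1$. Since $\|U\|_{L^4}=O(n\sqrt d)$,
$$\|\mathcal R\|_{L^2}=O(Nd^{-3/2}+n)=O(N^{0.09}).\tag{16}$$

*Purification.* Record $t_A$ coherently as the position of a reference particle, with wave function the square root of the prior density. The derivative of the two-mode coherent state with respect to $t_A$ is orthogonal to that state and has squared norm $S$. The particle therefore has momentum variance $P=S+d/4$.

Purify the other modes by two-mode squeezed vacua, so that $\nu=2n+1$. Heterodyning the reference, with outcome $R_A$, prepares the coherent state with
$$({\rm Re}\,\xi,-{\rm Im}\,\xi)=\tfrac12\sqrt a\,R_A,\qquad a=n/(n+1).$$
Do the same for Bob. The measurements on the references can be postponed until the protocol ends. Up to a constant,
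$$F=2s^2N'(t_A-t_B)+\frac a4R^TKR,\qquad R=(R_A,R_B),\qquad K=\begin{pmatrix}-s^2&s\\ s&-s^2\end{pmatrix}\otimes I_D.$$

Represent the heterodyne outcomes as $R=r+\tilde r$, where $\tilde r$ are vacuum quadratures with opposite commutators. Odd vacuum moments vanish, so the terms of degree zero, one and two in $\tilde r$ are uncorrelated given the transcript. We bound their variances separately.

- The term of degree zero is $as/2$ times an observable covered by the Lemma. Let $\Gamma_0$ denote the maximum appearing there. The mean conditional variance is at least
$$\frac{(2s^2N')^2}{2P}+\Big(\frac{as}2\Big)^2\Gamma_0\ge\frac{2s^4N'}\beta+\frac{\Gamma_0}{128}-O(d).$$
- The term of degree one is $\frac a2r^TK\tilde r$. Its conditional variance is $\frac{a^2}4\langle|Kr|^2\rangle+O(d)$, where the correction comes from commutators. Averaging over transcripts restores the thermal state and gives
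$$a^2\nu m(s^2+s^4)+O(d)=2nm(s^2+s^4)+O(d).$$
- The term of degree two has nonnegative variance.

Since $nm=(1-\beta)N'$, the two leading contributions sum to
$$\frac{N'}2\beta^2(2-\beta+\beta^2-\beta^3)=\frac{N'}2-O\big(N(1-\beta)^2\big)=\frac{N'}2-O(d).$$
Every estimate of $F$ therefore has MSE at least $N'/2+\Gamma_0/128-O(d)$, a quantity of order $N$. By Eq. (16) and the triangle inequality in $L^2$, restoring $\mathcal R$ lowers this bound by at most $O(N^{0.59})=o(d)$. Dividing by $N'^2$, every $\ell$-turn protocol has worst-case MSE at least
$$\frac1{2N}+\frac{\Gamma_0/128-O(d)}{N^2}.\tag{17}$$
The second expression in $\Gamma_0$ gives Eq. (6). The first gives an excess $\Omega(dN^{-2}\log(N/d))$, independently of $\ell$, for $N^{0.65}\le d\le N/K_0$ with $K_0$ a large absolute constant.

#### 2. The constant in large dimension

Here we use partial transposition, as Tsang did for weak thermal light [12]. Let $N\ll d\ll N^2$ and fix a small $\delta>0$. Draw $g$ from a smooth prior of finite Fisher information supported in $(1-\delta,1)$.

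In each mode, independently, give the parties circular Gaussian coherent amplitudes of variance $n=(1+\delta)N/d$ and correlation $g$. Too few photons are found with probability $e^{-\Omega_\delta(N)}$. Concentration of the empirical moments gives
$$\|c-g^2\|_{L^2}=O(d^{-1/2})=o(\sqrt d/N).$$

Transposing Bob's effects maps an LOCC measurement to another POVM. We may therefore conjugate Bob's amplitudes and bound all joint measurements.

Each pair of modes is then a two-mode squeezed thermal state. Its occupation number $\bar n$ and squeezing $\theta$ satisfy
$$(2\bar n+1)\cosh2\theta=2n+1,\qquad(2\bar n+1)\sinh2\theta=2gn.$$
As $n\to0$, we have $\bar n\sim n$, $\partial_g\bar n=O(n^2)$ and $\partial_g\theta\sim n$, uniformly in $g$. The quantum Fisher information is the sum of an eigenvalue part and a unitary part [13]. The latter is at most four times the variance of the generator. The total per pair of modes is thus at most
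$$\frac{2(\partial_g\bar n)^2}{\bar n(\bar n+1)}+4(\partial_g\theta)^2\big[(\bar n+1)^2+\bar n^2\big]=(4+o(1))n^2.$$

The van Trees inequality [14] states that the Bayes MSE for $g^2$ is at least $(\mathbb E\,2g)^2$ divided by the sum of the mean Fisher information and the prior's Fisher information. Since $dn^2\to\infty$, this is at least $(1-O(\delta)-o(1))d/N^2$. Letting $\delta\to0$ completes the proof of Eq. (5).

#### 3. Combining the bounds

Theorem 2 at $d=2$, with monotonicity in $d$, gives an excess $\Omega(N^{-4/3})$ in every dimension. This dominates the other term of Eq. (4) for $d\le N^{0.65}$. Equation (17) supplies that other term for $N^{0.65}\le d\le N/K_0$.

Equation (5) holds along every sequence with $N\ll d\ll N^2$. Hence there is an absolute constant $K_1\ge2$ such that $v^*_{\rm LOCC}\ge d/(2N^2)$ whenever $K_1N\le d\le N^2/K_1$. In that range the excess over $1/(2N)$ is at least $d/(4N^2)$.

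The two remaining ranges each span a bounded factor in $d$, and follow by monotonicity. This completes the proof of Theorem 3. ∎
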